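# The Block Model Is the Least Segregated Undirected Network Along Continuous-Time Diffusion Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Block models fitted to social networks tend to predict more diffusion between groups than the networks support. We show that for continuous-time random walks on undirected networks, the direction of this error is forced. The probability that a stationary walk is in a given group at all of an arbitrary finite set of times is at least its value on the expected adjacency matrix of the fitted two-group degree-corrected block model. For fixed times, group volumes and homophily, the excess has exactly the order of the within-group variance in cross-group linking. We then bound degree-weighted adoption in the disadvantaged group when influence is normalized by degree. The block model is an upper bound at every time for imitation under any news schedule that favors the other group, and for concave contagions driven by a source group with prescribed, higher activity. For susceptible–infected contagion from a partly seeded group, we prove the bound up to a time shift that is below two mean contact intervals and vanishes as homophily becomes complete. The comparison can fail for directed networks, for paths of fixed length, and for concave dynamics with feedback.

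## 1 Introduction

When news of an opportunity starts in one social group, the network decides how soon another group hears of it. The usual summary of this obstacle is homophily, and the usual way to turn homophily into a prediction is to fit a block model and study diffusion on it (Golub and Jackson, 2012). Such a model gives all members of a group the same share of cross-group ties. In real networks, a few brokers often hold many of these ties.

Jahani, Eckles and Pentland (2022) found that degree-corrected block models consistently understate assortativity on paths of length 2 and 3 in 56 school networks. They attributed the gap to brokerage, and argued that any unequal sharing of links to the sources leaves the whole receiving group with fewer diffusion paths. Their guarantees concern paths of length at most 2. Their argument suggests a much stronger statement: given the level of homophily, the block model should be the best case for cross-group diffusion, on every network and at every horizon.

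In this paper, we prove such a statement for undirected networks with degree-normalized influence in continuous time. The main result concerns a random walk that is inspected at arbitrary times and may leave and re-enter a group between inspections. The block model minimizes the probability that every inspection finds the walk in the group, and only networks without brokerage attain this minimum. Equivalently, among stationary reversible finite Markov chains in which a set has given measure and given outflow, the two-state chain minimizes all of these probabilities at once.

In section 2, we define the comparison and review known bounds. In section 3, we prove the main result and show that assortativity on paths of length 2 controls the error from both sides. In section 4, we treat three kinds of contagion. For two of them the block model is an exact upper bound, and for the third we obtain the bound up to a short time shift. The appendix gives examples showing why the main restrictions are needed.

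## 2 Background

### 2.1 Assortativity on Diffusion Paths

Throughout, the network is finite and has a symmetric nonnegative adjacency matrix $A$. Weights and self-loops are allowed, and the degrees $d_i=\sum_jA_{ij}$ are positive. The nodes are divided into a red group $R$ and a blue group $B$, with at least one edge between them. If there are more groups, $B$ can be any one of them and $R$ the rest. Let

$$\pi_i=\frac{d_i}{\sum_jd_j},\qquad P_{ij}=\frac{A_{ij}}{d_i},\qquad L=P-I,\qquad H_t=e^{tL}.$$

These operators are self-adjoint for $\langle f,g\rangle=\sum_i\pi_if_ig_i$, and the spectrum of $L$ lies in $[-2,0]$. The matrix $H_t$ is the transition matrix of the walk $X_t$ that steps at rate 1. We write $\pi_R,\pi_B$ for the group volumes, and $E_B,\operatorname{Var}_B$ for the mean and variance under $\pi$ conditioned on $B$, with the same notation for $R$.

Let $e=(1_B-\pi_B)/\sqrt{\pi_R\pi_B}$. The assortativity on paths of length $k$ is $r^{(k)}=\langle e,P^ke\rangle$, the correlation between the colors at the two ends of a $k$-step walk. For $k=1$ this is the coefficient of Newman (2003). For larger $k$ we weight each path by its probability, whereas Jahani et al. count paths without repeated edges.

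Let $\kappa_i$ be the share of node $i$'s degree that goes to the other group, and put $\alpha=E_R\kappa$ and $\beta=E_B\kappa$. The vector $L1_B$ equals $\kappa$ on $R$ and $-\kappa$ on $B$. Hence

$$\lambda:=1-r^{(1)}=-\langle e,Le\rangle=\frac{\beta}{\pi_R}=\frac{\alpha}{\pi_B}=\alpha+\beta\in(0,2],$$

$$V:=r^{(2)}-\big(r^{(1)}\big)^2=\|(L+\lambda)e\|^2=\frac{\pi_R\operatorname{Var}_R\kappa+\pi_B\operatorname{Var}_B\kappa}{\pi_R\pi_B}.$$

Thus $V$ measures brokerage. A related link between variance and second-order homophily appears in Evtushenko and Kleinberg (2021).

### 2.2 Stochastic Block Model

Let $g_i$ be the group of node $i$, let $D_g=\sum_{i\in g}d_i$, and let $m_{gh}=\sum_{i\in g,j\in h}A_{ij}$. The fitted degree-corrected block model (Karrer and Newman, 2011) has expected adjacency matrix

$$\bar A_{ij}=\frac{d_id_j\,m_{g_ig_j}}{D_{g_i}D_{g_j}}.$$

By *the block model* we always mean this weighted network, and not a random sample from it. It has the same degrees and the same $\lambda$ as $A$, and it has $V=0$. Its walk changes color as a two-state Markov chain. Starting from any blue node, it is blue at time $t$ with probability

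$$p(t)=\pi_B+\pi_Re^{-\lambda t}.$$

### 2.3 Known Bounds

On any network, the spectral theorem and Jensen's inequality give $E_B[H_t1_B]\ge p(t)$. The same argument, applied to powers of $H_t$ restricted to $B$, handles equally spaced inspections. Oveis Gharan and Trevisan (2012) and O'Donnell and Witmer (2012) bound the probability of never leaving $B$. In continuous time their bound is $e^{-\beta t}$. These results are related to the inequality of Blakley and Roy (1965) and its extension by Sağlam (2018).

All of these arguments concern powers of a single matrix. With unequal gaps between inspections, the restricted kernels need not commute, and the nodes that tend to be blue after one gap may differ from those that tend to be blue after another. We know of no earlier sharp bound in terms of homophily for this case. The bounds of Alon et al. (1995), and the two-state upper bounds of León and Perron (2004), use extreme eigenvalues of the whole network, which homophily does not determine.

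For contagion, Fibich and Levin (2023) show that the one-group Bass curve bounds adoption on every network with homogeneous influence rates. Their bound does not depend on homophily, so it cannot describe a lag between groups.

## 3 Diffusion Paths

### 3.1 Preliminary

**Geometric Mean:** For $f\ge0$, let $G_B(f)=\exp E_B\log f$, with value 0 if $f$ vanishes somewhere on $B$. This functional is continuous, monotone and multiplicative, and $G_B(f)\le E_Bf$. It is concave and homogeneous of degree one, so it is superadditive over sums and integrals.

**Approach:** A bound on the arithmetic mean of $H_t1_B$ cannot be iterated across unequal gaps. We will show that $H_t$ shrinks the *geometric* mean of every nonnegative function by at most the factor $p(t)$, and this can be iterated. The first step converts a family of bounds on harmonic means into a bound on geometric means.

**Lemma 1.** *Let $t,\gamma>0$. Let $U,W$ be positive random variables with finitely many values and $e^{-2t}\le U\le1$. Put $x=\exp E\log U$. Suppose that*

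$$\frac1{E(W+z)^{-1}}\ \ge\ \frac1{E(U+z)^{-1}}+\gamma\qquad\text{for all }z>0.\tag{1}$$

*Then $E\log W\ge\log(x+\gamma)+c_0\operatorname{Var}(\log U)$, where $c_0>0$ depends only on $t,x,\gamma$.*

*Proof.* Put $g(z)=E(U+z)^{-1}$, $g_0(z)=(x+z)^{-1}$ and $\psi(y)=y-y/(1+\gamma y)$. By (1),

$$E\log W-\log x=\int_0^\infty\big[g(z)-E(W+z)^{-1}\big]dz\ \ge\int_0^\infty\psi(g(z))\,dz.$$

The function $\psi$ is convex on $[0,\infty)$. Therefore $\psi(g)\ge\psi(g_0)+\omega\,(g-g_0)$, where

$$\omega(z)=\psi'(g_0(z))=1-\Big(\frac{x+z}{x+z+\gamma}\Big)^2$$

decreases strictly to 0. Direct integration gives $\int_0^\infty\psi(g_0)\,dz=\log(x+\gamma)-\log x$.

Now let

$$D(z)=\int_0^z(g-g_0)=E\log(1+z/U)-\log(1+z/x).$$

On $[-2t,0]$, the function $a\mapsto\log(1+ze^{-a})$ has second derivative $ze^a/(z+e^a)^2\ge ze^{-2t}/(1+z)^2$. Expanding it around $\log x=E\log U$ gives

$$D(z)\ge\frac{ze^{-2t}}{2(1+z)^2}\operatorname{Var}(\log U).$$

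Since $D$ is bounded and $D(0)=0$, integration by parts gives $\int_0^\infty\omega(g-g_0)=\int_0^\infty(-\omega')D$. The lemma follows with

$$c_0=\tfrac12e^{-2t}\int_0^\infty\frac{-\omega'(z)\,z}{(1+z)^2}\,dz>0.\qquad\square$$

### 3.2 Geometric Means Under Diffusion

The next proof uses the matrix scaling of Sinkhorn (1964). The quantity $\exp E\log U$ that appears in it is the normalized determinant of Fujii and Seo (1998). Comparing logarithms through resolvents, as in lemma 1, is the standard way to prove that the logarithm is operator monotone.

**Proposition 1.** *For every $t>0$ there is $c(t)>0$, depending only on $t,\lambda,\pi_B$, such that every $g\ge0$ satisfies*

$$G_B(H_tg)\ \ge\ e^{c(t)V}\,p(t)\,G_B(g).$$

*Proof.* Write $H=H_t$, and extend functions on $B$ by zero on $R$. Since $Hg\ge H(1_Bg)$, we may assume that $g$ is supported on $B$. We may also assume it is positive there.

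*Step 1: scaling.* Consider

$$\varphi\mapsto\tfrac12\sum_{i,j\in B}\pi_iH_{ij}e^{\varphi_i+\varphi_j}-\sum_{i\in B}\pi_i\varphi_i,\qquad\varphi\in\mathbb R^B.$$

The entries of $H$ are nonnegative and its diagonal is positive, so this function tends to infinity as $|\varphi|\to\infty$. At a minimizer, $f=e^\varphi$ satisfies $f_i(Hf)_i=1$ for all $i\in B$. Hence $K_{ij}=f_iH_{ij}f_j$ is a stochastic matrix on $B$, reversible for $\pi$ restricted to $B$. Put $W=f^{-2}$ on $B$.

On $B$ we have $Hg=f^{-1}K(g/f)$. Jensen's inequality and stationarity give $E_B\log K(g/f)\ge E_B\log(g/f)$. Therefore

$$G_B(Hg)\ge G_B(W)\,G_B(g).\tag{2}$$

Also, $K$ is a contraction for the inner product. So every real $\xi$ supported on $B$ satisfies

$$\langle\xi,H\xi\rangle=\langle\xi/f,K(\xi/f)\rangle\le\langle\xi,W\xi\rangle.\tag{3}$$

It remains to bound $G_B(W)$ from below.

*Step 2: separating the returning mass.* Put $x=e^{-\lambda t}$ and $\gamma=\pi_B(1-x)$, so that $x+\gamma=p(t)$. Define

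$$Y\xi=H\xi-(1-x)\langle\xi,1\rangle1.$$

This self-adjoint operator multiplies constants by $x$ and agrees with $H$ on their orthogonal complement. Its spectrum therefore lies in $[e^{-2t},1]$. Let $U$ have the spectral law of $Y$ at the unit vector $1_B/\sqrt{\pi_B}$. Since $1_B=\pi_B+\sqrt{\pi_R\pi_B}\,e$, every function $\phi$ satisfies

$$E\phi(U)=\frac{\langle1_B,\phi(Y)1_B\rangle}{\pi_B}=\pi_B\phi(x)+\pi_R\langle e,\phi(H)e\rangle.$$

Using $\log H=tL$ and the formulas in section 2.1, we get

$$E\log U=-\lambda t=\log x,\qquad\operatorname{Var}(\log U)=\pi_Rt^2V.\tag{4}$$

*Step 3: harmonic means.* Fix $z>0$. Put $a=E_B(W+z)^{-1}$, $b=E(U+z)^{-1}$ and $\xi=1_B/(W+z)$. Then $\langle\xi,1\rangle=\langle\xi,1_B\rangle=\pi_Ba$. By (3),

$$\langle\xi,(Y+z)\xi\rangle\le\pi_Ba-(1-x)\pi_B^2a^2=\pi_Ba(1-\gamma a).$$

The Cauchy–Schwarz inequality for the positive definite operator $Y+z$ gives

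$$\pi_B^2a^2\le\langle\xi,(Y+z)\xi\rangle\,\langle1_B,(Y+z)^{-1}1_B\rangle\le\pi_B^2\,a(1-\gamma a)\,b.$$

Thus $1/a\ge1/b+\gamma$, which is condition (1). Lemma 1 and (4) give $G_B(W)\ge p(t)\exp(c_0\pi_Rt^2V)$. Together with (2), this proves the result. $\square$

### 3.3 Frequency of In-Group Diffusion Paths

**Theorem 1.** *Let $X_t$ be the stationary continuous-time walk on an undirected network. For $k\ge1$ and $t_0<t_1<\dots<t_k$, put*

$$q=\Pr(X_{t_1},\dots,X_{t_k}\in B\mid X_{t_0}\in B),\qquad\bar q=\prod_{j=1}^kp(t_j-t_{j-1}),$$

*so that $\bar q$ is the value of $q$ on the block model. Then*

$$\bar q\,e^{cV}\ \le\ q\ \le\ \bar q+\tfrac12(t_k-t_0)^2\,V,$$

*where $c>0$ depends only on the times, $\lambda$ and $\pi_B$. In particular $q\ge\bar q$, with equality if and only if $\kappa_i$ is constant within each group.*

*Proof.* Let $M$ be multiplication by $1_B$, and let

$$S=H_{t_1-t_0}MH_{t_2-t_1}M\cdots MH_{t_k-t_{k-1}}.$$

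Then $q=E_B[S1_B]\ge G_B(S1_B)$. The operator $M$ does not change $G_B$. Applying proposition 1 to each of the $k$ factors gives the lower bound, with $c=\sum_jc(t_j-t_{j-1})$.

For the upper bound, let $Q$ be the orthogonal projection onto the span of $1$ and $e$, which consists of the functions constant on each group. Write $L=L_0+L_1$, where

$$L_0=QLQ+(I-Q)L(I-Q).$$

The operator $L_0$ is negative semidefinite, with $L_01=0$ and $L_0e=-\lambda e$. Both $L_0$ and $M$ commute with $Q$. The operator $L_1$ maps the range of $Q$ into its kernel and the kernel into the range. Its norm is $\|(L+\lambda)e\|=\sqrt V$.

Let $S_0$ be $S$ with $L_0$ in place of $L$, so that $\langle1_B,S_01_B\rangle=\pi_B\bar q$. Write $S(a,b)$ and $S_0(a,b)$ for the parts of these products between times $a$ and $b$. All of them are contractions. Applying Duhamel's formula twice gives

$$S-S_0=\int_{t_0}^{t_k}S_0(t_0,a)L_1S_0(a,t_k)\,da+\iint_{t_0<a<b<t_k}S_0(t_0,a)L_1S(a,b)L_1S_0(b,t_k)\,da\,db.$$

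Apply this to $1_B$ and take the inner product with $1_B$. The first integral contributes zero, because it maps $1_B$ into the kernel of $Q$. The second contributes at most $\pi_BV(t_k-t_0)^2/2$. $\square$

*Remark 1.* The constants do not depend on the number of nodes, the degrees or the spectral gap. Exchanging the colors gives the same result for $R$. Every finite reversible chain with positive stationary weights is covered, after adding self-loops and rescaling time.

*Remark 2.* Taking $k=1$ recovers the two-time bound of section 2.3. Letting the times fill an interval of length $t$ recovers the bound $e^{-\beta t}$.

*Remark 3.* The lower bound extends to branching paths. Let the walk run along a finite rooted tree with edge lengths $\ell$, independently on different branches. Given a stationary blue root, all vertices of the tree are blue with probability at least $\prod_\ell p(\ell)$. This follows by induction from the leaves, using proposition 1 and the multiplicativity of $G_B$.

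## 4 Contagion

Below, $u_i(t)$ is the adoption level of node $i$, and the red group is the source. Group averages remain weighted by degree.

### 4.1 Imitation with an Arbitrary News Schedule

Suppose each node copies the state of a neighbor chosen according to $P$, at rate 1. Red nodes also hear the news from outside at rate $h(t)$, and blue nodes at rate $h_B(t)\le h(t)$. Influence runs in both directions between the groups. The probabilities $s=1-u$ of being uninformed satisfy exactly

$$\dot s=Ls-h(t)s+1_B\,\Phi_t(s),\tag{5}$$

with $\Phi_t(s)=(h(t)-h_B(t))s$.

More generally, let $h$ be continuous, and let $\Phi_t(s)=\sum_{k=0}^{n}c_k(t)s^k$ act coordinatewise, with continuous $c_k\ge0$ and $\Phi_t(1)\le h(t)$. Solutions starting in $[0,1]$ remain there. This class includes additional logistic growth $\eta(t)u_i(1-u_i)$ at blue nodes whenever $0\le\eta\le h-h_B$.

**Theorem 2.** *Let $s$ and $\bar s$ solve (5) on the network and on its block model. Suppose both start from $s_R1_R+s_B1_B$, where $0\le s_R\le s_B\le1$. Then for all $t\ge0$,*

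$$E_Bs(t)\ge G_B(s(t))\ge\bar s_B(t),\qquad\langle s(t),1\rangle\ge\langle\bar s(t),1\rangle,$$

*where $\bar s_B$ is the common value of $\bar s$ on $B$. The block model thus bounds adoption from above, both in the blue group and in the whole population.*

*Proof.* Put $k(\tau,t)=\exp(-\int_\tau^th)$. Variation of constants gives

$$s(t)=k(0,t)\big[s_R+(s_B-s_R)H_t1_B\big]+\int_0^tk(\tau,t)H_{t-\tau}\big[1_B\Phi_\tau(s(\tau))\big]d\tau.\tag{6}$$

Let $m(t)=G_B(s(t))$. Superadditivity and multiplicativity give $G_B(\Phi_\tau(s(\tau)))\ge\Phi_\tau(m(\tau))$. All terms of (6) are nonnegative, so superadditivity and proposition 1 give

$$m(t)\ge k(0,t)\big[s_R+(s_B-s_R)p(t)\big]+\int_0^tk(\tau,t)\,p(t-\tau)\,\Phi_\tau(m(\tau))\,d\tau.$$

The function $\bar s_B$ satisfies this relation with equality. On bounded time intervals, $\Phi_\tau$ is nondecreasing and uniformly Lipschitz on $[0,1]$. Hence $(\bar s_B-m)_+(t)\le C\int_0^t(\bar s_B-m)_+$ for some constant $C$, and Gronwall's inequality gives $m\ge\bar s_B$.

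For the whole population, take the inner product of (6) with $1$:

$$\langle s(t),1\rangle=k(0,t)\big[s_R+(s_B-s_R)\pi_B\big]+\pi_B\int_0^tk(\tau,t)\,E_B\Phi_\tau(s(\tau))\,d\tau.$$

The result follows from $E_B\Phi_\tau(s)\ge\Phi_\tau(m)\ge\Phi_\tau(\bar s_B)$. $\square$

### 4.2 Concave Contagion from a Source Group

We next suppose that every red node has a prescribed continuous activity $u_j(t)=a(t)\in[0,1]$. The case $a\equiv1$ is a group that already holds the information. Blue nodes start from a common state and follow

$$u_i=\chi(y_i),\qquad\dot y_i=F\big(t,y_i,(Pu)_i\big).\tag{7}$$

Here $\chi$ maps an interval into $[0,1]$ and is continuously differentiable, concave and nondecreasing. The function $F(t,y,x)$ is continuous, has continuous derivatives $F_y$ and $F_x$, is concave in $(y,x)$, and is nondecreasing in $x$.

With $\chi(y)=1-e^{-y}$, the choice $F=x$ gives the susceptible–infected (SI) equations. The choice $F=h(t)+\eta(t)x$ gives the Bass equations, and $F=\eta x-\delta(e^y-1)$ gives the SIS equations. With $\chi(y)=y$ and $F=g(x)-y$, we obtain revision toward any smooth increasing concave response $g$.

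On the block model, all blue nodes share a state $\bar y$ and an adoption level $v=\chi(\bar y)$, where $\dot{\bar y}=F(t,\bar y,(1-\beta)v+\beta a)$. Below, $F_y$, $F_x$ and $\chi'$ are evaluated along this solution.

**Theorem 3.** *Suppose that both solutions exist on $[0,T]$ and that $a\ge v$ there. Put $\tau(t)=\int_t^TF_x\chi'$ and*

$$C_T=\int_0^TF_x\,(a-v)\,e^{\int_t^TF_y}\big(1-e^{-\tau(t)}\big)\,dt\ \ge0.$$

*Then $E_By(T)\le\bar y(T)-C_T\operatorname{Var}_B\kappa$. Consequently $E_Bu(T)\le v(T)$.*

*Proof.* Let $P_B$ be $P$ restricted to $B\times B$, and let $w=y-\bar y$. On $B$,

$$Pu-\big[(1-\beta)v+\beta a\big]=P_B(u-v)+(a-v)(\kappa-\beta).$$

Concavity of $\chi$ gives $u-v\le\chi'w$. Concavity of $F$ and $F_x\ge0$ then give

$$\dot w\le F_y\,w+F_x\chi'\,P_Bw+F_x(a-v)(\kappa-\beta).$$

The coefficients are scalars, so the linear part has propagator $e^{\int_t^TF_y}e^{\tau(t)P_B}$. Its entries are nonnegative and $w(0)=0$, so

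$$w(T)\le\int_0^TF_x(a-v)\,e^{\int_t^TF_y}\,e^{\tau(t)P_B}(\kappa-\beta)\,dt.\tag{8}$$

The matrix $P_B$ is self-adjoint for $E_B[fg]$. Let $Z\in[-1,1]$ have its spectral law at the constant vector 1. Since $P_B1=1-\kappa$, this law has mean $\mu=1-\beta\ge0$ and variance $\operatorname{Var}_B\kappa$. Thus

$$E_B\big[e^{\tau P_B}(\kappa-\beta)\big]=-E\big[(Z-\mu)(e^{\tau Z}-e^{\tau\mu})\big]\le-(1-e^{-\tau})\operatorname{Var}_B\kappa.$$

The last step holds because the secant slope of the convex function $z\mapsto e^{\tau z}$ between $Z$ and $\mu$ is at least its secant slope between $-1$ and $0$. Averaging (8) over $B$ proves the first claim. Jensen's inequality for $\chi$ gives the second. $\square$

*Remark 1.* When $a\equiv1$, the SI case also bounds the stochastic process in which an uninformed node $i$ is informed by each informed node $j$ at rate $P_{ij}$. Being informed by time $t$ is a monotone function of independent transmission delays and seeds. By the inequality of Harris (1960), the probability that $i$ is uninformed and $j$ is informed is at most the product of the two probabilities. The true adoption probabilities are therefore a subsolution of the cooperative system $\dot u_i=(1-u_i)(Pu)_i$, and lie below its solution. This reduction is known (Cator and Van Mieghem, 2014; Fibich and Levin, 2023).

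*Remark 2.* Concavity cannot be dropped. Take $a\equiv1$, $y(0)=0$, $\chi(y)=1-e^{-y}$ and $F=x^2$. The initial adoption rate is $E_B\kappa^2$, which exceeds the block model's $\beta^2$ whenever $\operatorname{Var}_B\kappa>0$.

### 4.3 Contagion from a Partly Seeded Group

Finally, suppose each red node is seeded independently with probability $\varepsilon\in(0,1)$, and the SI process runs in both groups. The argument in remark 1 above bounds its adoption probabilities by the solution of

$$\dot u_i=(1-u_i)(Pu)_i,\qquad u(0)=\varepsilon1_R.\tag{9}$$

Let $v_R,v_B$ be the two values of the solution on the block model. Here our bound is weaker than the exact comparison.

**Theorem 4.** *For every undirected network, every $\varepsilon\in(0,1)$ and every $t\ge0$,*

$$E_Bu(t)\le v_B(t+\log C_\lambda),\qquad C_\lambda=\Big(1+\frac\lambda2\Big)\Big(1+\frac\lambda2+\lambda\log\Big(1+\frac2\lambda\Big)\Big).$$

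*The shift $\log C_\lambda$ is less than 2, and is $O(\lambda\log(1/\lambda))$ as $\lambda\to0$.*

*Proof.* Put

$$\theta=\frac{\varepsilon}{1-\varepsilon},\qquad\sigma(t)=\frac1{1+\theta e^t},\qquad J(t)=\int_0^te^{-\lambda s}\sigma(s)\,ds.$$

Comparison with the solution that starts from $\varepsilon$ at every node gives $u_i\le1-\sigma=\theta e^t\sigma$ on any network. The odds $o_i=u_i/(1-u_i)$ satisfy

$$\dot o_i-o_i=\sum_jP_{ij}\frac{u_j-u_i}{1-u_i}=\sum_jP_{ij}(1-u_j)(o_j-o_i).\tag{10}$$

Let $N(t)=e^{-t}E_Bo(t)$, and let $\bar N$ be the same quantity on the block model.

*The block model.* By (10), the gap $e^{-t}(o_R-o_B)$ starts at $\theta$ and decays at rate $\alpha(1-v_B)+\beta(1-v_R)\le\lambda$. The derivative of $\bar N$ is $\beta(1-v_R)$ times this gap. Hence $\bar N$ is increasing and

$$\bar N(t)\ge\theta\beta J(t).\tag{11}$$

*Early times.* From $\dot u\le Pu$ we get $u\le\varepsilon e^tH_t1_R$. Theorem 1 with $k=1$ then gives

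$$E_Bu(t)\le\varepsilon e^t(1-p(t))\le\theta\beta e^t\int_0^te^{-\lambda s}ds.$$

Put $\delta=\lambda/2$ and $t_*=\max\{0,\log(\delta/\theta)\}$. If $t_*>0$, then $\sigma\ge1/(1+\delta)$ on $[0,t_*]$. Since $o_i\le u_i/\sigma$, we obtain

$$N(t)\le(1+\delta)^2\,\theta\beta J(t)\qquad\text{for }t\le t_*.\tag{12}$$

This is trivial if $t_*=0$.

*Later times.* Average (10) over $B$. The two directions of a blue–blue edge contribute a nonnegative multiple of

$$(u_j-u_i)\Big(\frac1{1-u_i}-\frac1{1-u_j}\Big)\le0.$$

For a red neighbor $j$, we have $(u_j-u_i)/(1-u_i)\le u_j\le\theta e^t\sigma$. Therefore $\dot N\le\theta\beta\sigma$.

With $z=\theta e^s$, we have $\int_s^\infty\sigma=\sigma(s)(1+z)\log(1+1/z)$. The factor $(1+z)\log(1+1/z)$ decreases in $z$. For $s\ge t_*$ it is therefore at most $b=(1+\delta)\log(1+1/\delta)$. Write $1=e^{-\lambda s}+\lambda\int_0^se^{-\lambda s'}ds'$, exchange the integrals, and use that $\sigma$ decreases. For $t\ge t_*$ this gives

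$$\int_{t_*}^t\sigma\ \le\ J(t)-J(t_*)+\lambda\int_0^te^{-\lambda s'}\Big(\int_{\max(s',t_*)}^\infty\sigma\Big)ds'\ \le\ J(t)-J(t_*)+\lambda bJ(t).$$

Combining this with (11) and (12), for all $t$ we have

$$N(t)\le\big[(1+\delta)^2+\lambda b\big]\theta\beta J(t)\le C_\lambda\bar N(t).$$

By convexity, the odds of $E_Bu(t)$ are at most $e^tN(t)$. Since $\bar N$ increases, this is at most $C_\lambda e^t\bar N(t+\log C_\lambda)$, which equals the odds of $v_B(t+\log C_\lambda)$. Finally, $C_\lambda$ increases in $\lambda$, and $C_2=4+4\log2<e^2$. $\square$

## 5 Conclusion

Jahani et al. observed that block models overstate diffusion between groups, and proposed brokerage as the cause. For continuous-time random walks on undirected networks, both parts of this account hold without any assumption on how the network was formed. Every in-group path probability is at least its block model value, and the gap is bounded above and below by multiples of $r^{(2)}-(r^{(1)})^2$. For the contagions of theorems 2 and 3, the block model gives the highest blue adoption curve compatible with the observed group volumes and homophily. A shortfall that it predicts is therefore a lower bound on the true shortfall.

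We have not determined whether the shift in theorem 4 can be removed. The last example in the appendix shows that a proof would have to use more than concavity.

## 6 Appendix

In each example below, a network diffuses across groups more than its block model does. The inequalities are strict, so they persist when weak edges are added to make the network connected.

### 6.1 Paths of Fixed Length

Take two components, each with one red and one blue node of equal degree. The first holds a quarter of the volume and has $\kappa=1$. The second holds the rest and has $\kappa=1/4$. Then $r^{(k)}=\tfrac14(-1)^k+\tfrac34\,2^{-k}$. Hence $r^{(1)}=1/8$ and $r^{(3)}=-5/32$, which is below the block model's value $(1/8)^3$. Theorem 1 therefore fails if elapsed time is replaced by a fixed number of steps.

### 6.2 Directed Networks

Color a directed 4-cycle blue, blue, red, red. Then $r^{(1)}=0$ and $P^2e=-e$, so $\langle e,H_te\rangle=e^{-t}\cos t$. For $0<t<2\pi$ this is below the block model's value $e^{-t}$.

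### 6.3 Concave Dynamics with Feedback

Start from $u=1_R$ and run $\dot u=Lu$ for time $5\theta$, where $\theta$ is small. Replace every $u_i$ by the concave nondecreasing function $\min(u_i,\theta)$. Then run $\dot u=Lu$ again for a long time.

Consider a component of volume 1 with one red and one blue node, where the blue node has volume $b$ and the cross edge has weight $\phi>0$. Suppose $5\phi<b$. After the cap, the red value is $\theta$ and the blue value is $5\phi\theta/b+O(\theta^2)$. Both then converge to their weighted mean, so blue adoption weighted by volume tends to

$$b\,(1-b+5\phi)\,\theta+O(\theta^2).$$

Take two such components of equal volume, with $(b,\phi)=(1/2,1/40)$ and $(3/4,1/8)$. The average of their limits is $31\theta/64+O(\theta^2)$. The block model has $(b,\phi)=(5/8,3/40)$ and gives $30\theta/64+O(\theta^2)$. For small $\theta$ and large finite times, the blue group adopts more on the network than on its block model. Concavity alone is thus insufficient when the source group is itself influenced by the network.
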